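# Differential transcendence of the voltage–charge law in a globally electroneutral confined electrolyte: salt-free spheres, and spheres and cylinders at generic salt content

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed negative core inside a closed electrolyte compartment creates a voltage between the core and the membrane. Tricot, Sokolov and Holcman related this voltage to the charges by implicit formulas in flat geometry, and in cylindrical geometry without mobile anions. They treated the other cases by perturbation or numerically. We show that their list of solvable cases cannot be extended, except possibly at countably many values of the anion content. Fix any ratio of the two concentric radii. In dimension $d\ge3$ without mobile anions, the voltage, as a function of the fixed charge, satisfies no algebraic differential equation. In every dimension $d\ge2$, the same holds for all but countably many values of the anion content. In these cases no finite formula, explicit or implicit, built from elementary, elliptic or other differentially algebraic functions gives the voltage on any interval of charges.

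## 1 Introduction

In small cellular compartments such as dendritic spines, much of the negative charge sits on nearly immobile proteins. Tricot, Sokolov and Holcman [1] modelled this by a charged core surrounded by mobile ions and enclosed in a concentric impermeable membrane. The same geometry is the cell model of colloid science [2, 3]. The main output of the model is a voltage law: the potential difference across the electrolyte as a function of the charges.

This law is known exactly in two cases. In flat geometry it is given implicitly by elliptic functions [1]. For a cylinder with counterions only, it is given implicitly by elementary functions [1, 2]. With salt, the cylindrical equation is of Painlevé III type [4], and [1] computes the first correction in the anion density. The sphere is treated numerically in [1], and recent charge–potential relations for spheres are asymptotic [5].

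The spherical problem is usually called non-integrable. For instance, Šamaj and Trizac [6] reduce the salt-free ball without a core to an Abel equation which is not among the known integrable ones. Statements of this kind can be made rigorous by differential Galois theory [7, 8], which concerns first integrals or the general solution. The voltage law is instead a single function, attached to fixed radii and fixed boundary conditions, and such a function can be simple even if the equation is not. Indeed, in the ball without a core, the contact density satisfies a first-order algebraic differential equation in the charge [6]. We know of no earlier obstruction for the voltage law itself.

Here we prove that, with a core of any size, the salt-free spherical law satisfies no algebraic differential equation of any order. This is the property that Hölder proved for the Gamma function. We prove the same for spheres and cylinders with salt, outside a countable set of salt contents.

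Section 2 presents the model and the theorem, which is summarized in Table 1. Sections 3, 4 and 5 treat dimension one, dimension two, and dimensions three and higher. The longer computations are in the appendices.

## 2 Model and closed forms for the voltage

### 2.1 Steady-state equations

Fix an integer $d\ge1$ and a core radius $a\in(0,1)$. The membrane has radius 1. At steady state, the Poisson–Nernst–Planck equations for the normalized potential reduce to [1]
$$u''+\frac{d-1}{r}u'=Ie^{u}-Je^{-u}\quad(a\le r\le1),\qquad u(1)=u'(1)=0,\tag{1}$$
where $I$ and $J$ are determined by
$$I\int_a^1e^{u}r^{d-1}dr=n,\qquad J\int_a^1e^{-u}r^{d-1}dr=Q+n.\tag{2}$$
Here $Q$ measures the fixed charge and $n$ the number of mobile anions. In the notation of [1], $Q=\lambda_dN$ and $n=\lambda_dn^-$. We call the case $n=0$ salt-free. Integrating (1) gives $Q=a^{d-1}u'(a)$. The voltage law is
$$V(Q,n)=u(1)-u(a).$$

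For $Q,n\ge0$, problem (1)–(2) has a unique solution. The functions $I,J,V$ are analytic near each such point, and the map $(I,J)\mapsto(Q,n)$ has an invertible Jacobian there (Appendix 7.1).

### 2.2 Differentially algebraic functions

An analytic function of one or several variables is *differentially algebraic* (DA) if it generates, together with all its derivatives, a field of finite transcendence degree over $\mathbb C$. In one variable this means that
$$P[f]:=P(f,f',\dots,f^{(m)})=0$$
for a nonzero polynomial $P$ with complex coefficients. Allowing $P$ to depend polynomially on the variable does not enlarge the class.

The class is closed under algebraic operations, differentiation, composition, integration of functions of one variable, and solving systems of equations with nonzero Jacobian. These facts are classical (see [9]) and follow by counting transcendence degrees. The class contains the elementary functions, the Bessel and hypergeometric functions with fixed parameters, and each Painlevé transcendent. It also contains the elliptic functions and integrals, as functions of both argument and modulus. Hence any finite formula in these functions, explicit or implicit, defines a DA function.

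### 2.3 Main result

Let $\mathcal N$ be the set of $n\ge0$ for which $Q\mapsto V(Q,n)$ is DA on some interval of $(0,\infty)$. By analyticity it is then DA on all of $(0,\infty)$.

**Theorem.** *For every $a\in(0,1)$:*

1. *If $d=1$, then $\mathcal N=[0,\infty)$.*
2. *If $d=2$, then $\mathcal N$ is at most countable and contains $0$.*
3. *If $d\ge3$, then $\mathcal N$ is at most countable and does not contain $0$. The salt-free cation density at the membrane, $Q\mapsto J(Q,0)$, is not DA either.*

Part 1 and the assertion $0\in\mathcal N$ in part 2 restate the known solutions. The remaining assertions are the contribution of this paper.

| Geometry | $n=0$ | $n>0$ |
|---|---|---|
| Flat, $d=1$ | DA (trigonometric) | DA (elliptic) |
| Cylindrical, $d=2$ | DA (elementary) | not DA, for all but countably many $n$ |
| Spherical, $d\ge3$ | not DA | not DA, for all but countably many $n$ |

*Table 1. The voltage as a function of the fixed charge, for any $a\in(0,1)$.*

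We use two general lemmas, proved in Appendix 7.2. The first rests on an observation of Ritt and Gourin [10]. The second adapts arguments of Hurwitz [11] and Ostrowski [9].

**Lemma 1.** *If $\mathcal N$ is uncountable, there is a single nonzero $P$ such that $P[e^{V(\cdot,n)}]=0$ for all $n\ge0$.*

**Lemma 2.** *Let $M$ be a differential field with constants $\mathbb C$. Suppose that $f=\sum_{k\ge0}f_k\epsilon^k\in M[[\epsilon]]$, with $\epsilon'=0$, satisfies $P[f]=0$ for a nonzero $P$ with complex coefficients. Let $\mathcal A_k$ be the $\mathbb C$-algebra generated by $f_0,\dots,f_k$ and their derivatives. Then:*

*(a) each $f_k$ is DA;*

*(b) there are an integer $h$ and a nonzero linear differential operator $L$, with coefficients in $\mathcal A_h$, such that $Lf_k\in\mathcal A_{k-1}$ for all $k>h$.*

## 3 The voltage law in flat geometry (dimension 1)

For $Q>0$ we have $0\le I<J$. Put $k^2=I/J$. A first integration of (1) shows that $f=e^{u/2}$ satisfies $f'^2=\frac J2(1-f^2)(1-k^2f^2)$. Thus $f=\operatorname{cd}((1-r)\sqrt{J/2},k)$, which is another form of the solution of [1]. With Jacobi's functions evaluated at $v=(1-a)\sqrt{J/2}$, and $\mathcal E=\int_0^v\operatorname{dn}^2$, we get
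$$V=-2\ln\operatorname{cd},\qquad Q=\sqrt{2J}\,\frac{(1-k^2)\operatorname{sn}}{\operatorname{cn}\operatorname{dn}},\qquad n=\sqrt{2J}\,(v-\mathcal E+k^2\operatorname{sn}\operatorname{cd}).$$
The derivatives of $\operatorname{sn},\operatorname{cn},\operatorname{dn},\mathcal E$ in $v$ and $k$ are rational in these four functions and in $v,k$ [12]. So $V,Q,n$ are DA in $(I,J)$, and by inversion $V(\cdot,n)$ is DA for $n>0$. For $n=0$ the formulas are trigonometric. This proves part 1.

## 4 The voltage law in two dimensions

Set $t=-\ln r\in[0,\ell]$ with $\ell=\ln(1/a)$, and
$$\phi=\sqrt{2/J}\;e^{t+u/2},\qquad z=\tfrac14IJe^{-4t}.$$
With a dot for $d/dt$, equation (1) becomes
$$\phi\ddot\phi-\dot\phi^2=z\phi^4-1.\tag{3}$$
One differentiation gives the polynomial system
$$\ddot\phi=G\phi,\qquad \dot G=4z\phi(\dot\phi-\phi).\tag{4}$$
Define $A=\dot\phi/\phi$, $B=\phi^2$ and $H=G/2-z\phi^2$. Since $\dot H=2z\phi^2=Ie^{u-2t}$, the boundary data are
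$$A(0)=1,\qquad 2-2A(\ell)=Q,\qquad H(\ell)-H(0)=n,\qquad e^V=\frac{B(0)}{a^2B(\ell)}.\tag{5}$$

### 4.1 The salt-free case

Let $I=0$ and $J=2(1-p^2)$ with $0<p<1$. The solution is
$$\phi_0=\frac{\zeta-\zeta^{-1}}{2p},\qquad \zeta=\sqrt{\eta_0}\,e^{pt},\qquad\eta_0=\frac{1+p}{1-p}.\tag{6}$$
With $T=a^{-2p}$, the law takes the parametric form
$$Q=Q_0:=2-2p\,\frac{\eta_0T+1}{\eta_0T-1},\qquad e^V=R_0:=\frac{T(\eta_0-1)^2}{a^2(\eta_0T-1)^2}.\tag{7}$$

The function $T$ is transcendental over $\mathbb C(p)$. The field $M=\mathbb C(p,T)$ is stable under $d/dp=\partial_p+2\ell T\partial_T$, which we denote by a prime. We have $Q_0'\ne0$ on $(0,1)$ by Section 2.1. So $M$ is also stable under $d/dQ=(Q_0')^{-1}d/dp$. Since $R_0\in M$, we have $0\in\mathcal N$.

### 4.2 Regular perturbation to all orders

Consider the Taylor expansion in the anion content at fixed $Q$:
$$e^{V(Q_0(p),n)}=\sum_{k\ge0}R_k(p)\,n^k.\tag{8}$$

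Write an element of $M$ as a reduced fraction in the two indeterminates $p,T$. We say that it has a *pole of order $m\ge1$ at $p_0$* if $(p-p_0)^m$ exactly divides its denominator. This is a property of the rational expression, and the function of $p$ may be regular there.

The elements without a pole at $p_0$ form a ring $\mathcal O_{p_0}$. The derivation $d/dp$ preserves this ring and raises the order of a pole by exactly one. Each nonzero element of $M$ is a unit of $\mathcal O_{p_0}$ for all but finitely many $p_0$.

The first correction computed in [1] has the denominators $(4\pm2p)^2$. They begin an infinite sequence.

**Proposition 1.** *Every $R_k$ belongs to $M$. For all but finitely many positive even integers $p_0$, some $R_k$ has a pole at $p_0$.*

The proof is in Appendices 7.3 and 7.4. The idea that a growing set of poles in the coefficients of a series signals unsolvability comes from Guttmann and Enting [13].

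### 4.3 Proof of part 2

Suppose that $\mathcal N$ is uncountable. By Lemma 1, the series (8) satisfies the hypothesis of Lemma 2 in $M$, with $\epsilon=n$ and the derivation $d/dQ$. Take $h$ and $L$ from Lemma 2(b).

For all but finitely many $p_0$, the ring $\mathcal O_{p_0}$ contains $R_0,\dots,R_h$ and the coefficients of $L$, and both $Q_0'$ and the leading coefficient of $L$ are units in it. Fix such a $p_0$. If $k>h$ and $R_0,\dots,R_{k-1}\in\mathcal O_{p_0}$, then $LR_k\in\mathcal O_{p_0}$. A pole of $R_k$ of order $m$ would give $LR_k$ a pole of order $m+\operatorname{ord}L$. By induction, no $R_k$ has a pole at $p_0$. This contradicts Proposition 1. ∎

## 5 The voltage law in three and higher dimensions

By Lemma 1, if $0\notin\mathcal N$ then $\mathcal N$ is at most countable. So we take $I=0$ throughout. Set
$$s=r^{2-d},\qquad b=a^{2-d}>1,\qquad\beta=\frac2{d-2}>0,\qquad\mu=-\frac J{(d-2)^2}.$$
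Equation (1) becomes
$$u_{ss}=\mu s^{-2-\beta}e^{-u}\tag{9}$$
on $[1,b]$, with $u=u_s=0$ at $s=1$. The variables $x=su_s$ and $y=s^2u_{ss}$ satisfy
$$sx_s=x+y,\qquad sy_s=-(x+\beta)y.\tag{10}$$
Their values at $s=b$ are $x_b=-bQ/(d-2)$ and $y_b=\mu b^{-\beta}e^V$.

### 5.1 Reduction to the density at the membrane

For any smooth family $u(s,\mu)$ of solutions of (9), both $\mu u_\mu-1$ and $x+\beta$ solve the linear equation $Z_{ss}=-u_{ss}Z$. Hence their Wronskian
$$s^{-1}\big[\mu x_\mu(x+\beta)+(1-\mu u_\mu)(x+y)\big]\tag{11}$$
does not depend on $s$. For our initial conditions it equals $\mu$. Near $\mu=0$, we evaluate (11) at $s=b$ and regard $V$ as a function of $x_b$. This gives
$$\mu\,\frac{dx_b}{d\mu}\Big[x_b+\beta+(x_b+y_b)\frac{dV}{dx_b}\Big]=b\mu-x_b-y_b.\tag{12}$$
The bracket equals $\beta\neq0$ at $\mu=0$.

Suppose that $V(\cdot,0)$ is DA. Then $\mu$, $x_b$, $e^V$ and the derivatives of $V$ in $x_b$ generate a field of finite transcendence degree. By (12), this field is stable under $d/d\mu$. So $x_b(\mu)$ is DA.

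Up to constant factors, $x_b(\mu)$ is also the inverse function of $J(Q,0)$. **Part 3 therefore follows once we show that $x_b(\mu)$ is not DA.**

### 5.2 Continuation to large positive $\mu$

For $\mu\ge0$ we have $u\ge0$ and $0\le u_{ss}\le\mu$, so the solution exists for all $s\ge1$. Thus $x_b$ is analytic on an interval $(-\mu_0,\infty)$. Positive $\mu$ is unphysical, but a differential equation for $x_b$ would persist there. We put $\mu=\Lambda^2/2$ and let $\Lambda\to+\infty$.

Let $g(t)=t^{-2-\beta}e^{-t}$, where $t$ is a new variable. In Appendix 7.5 we construct the solution
$$W(t,C)=\sum_{k\ge1}C^kW_k(t)\qquad\text{of}\qquad W_{tt}=Cg(t)e^{-W}\tag{13}$$
that decays exponentially, with its derivatives, as $t\to+\infty$. We also prove the following there.

**Proposition 2.** *There are real analytic functions $\xi(\Lambda)$ and $C(\Lambda)$, defined for large $\Lambda$ and tending to $+\infty$, such that $x_b$ is the value at $\epsilon=1$ of*
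$$f=\xi+\sum_{k\ge1}\epsilon^kC^k\,\xi\,W_k'(\xi).\tag{14}$$
*If $P[x_b]=0$, with derivatives taken in $\Lambda$, then $P[f]=0$ as a formal series in $\epsilon$.*

Consider the fields $F_k=\mathbb C(t,g,W_1',\dots,W_k')$, $k\geq0$. Equation (13) shows that $W_k''$ is $g$ times a polynomial in $W_1,\dots,W_{k-1}$.

Moreover, $t+W$ solves (9) with $(s,\mu)$ replaced by $(t,C)$. For this family,
$$x=t+tW_t,\qquad y=t^2W_{tt},\tag{15}$$
and letting $t\to\infty$ shows that the Wronskian (11) equals 1. Hence
$$CW_C=1-\frac{t-Cx_C(x+\beta)}{x+y}.$$
Since $x+y=t+O(C)$, this expresses $W_k$ rationally through $t$ and the $W_i',W_i''$ with $i\le k$. By induction,
$$W_k''\in F_{k-1},\qquad W_k\in F_k.\tag{16}$$
So the $F_k$ are differential fields, each obtained from the previous one by one integration.

**Proposition 3.** *The field $F_\infty=\bigcup_kF_k$ has infinite transcendence degree over $\mathbb C$.*

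The proof is in Appendix 7.6.

### 5.3 Proof of part 3

Suppose that $x_b$ is DA. By Proposition 2, Lemma 2 applies to (14) in the field of functions meromorphic near a real half-line. By Lemma 2(a), $\xi=f_0$ and $f_1$ are DA. Since $W_1'$ is a primitive of $g$, the function $C=f_1/(\xi W_1'(\xi))$ is DA as well.

Let $K_k$ be the field generated by $\xi$, $C$, their derivatives, and the elements of $F_k$ composed with $\xi$. It is a differential field of finite transcendence degree, and it contains $f_0,\dots,f_k$. We have $K_k=K_{k-1}(\omega_k)$ with $\omega_k=W_k'(\xi)$. By (16), $\omega_k'\in K_{k-1}$.

Take $h$ and $L$ from Lemma 2(b). For $k>h$, Leibniz's rule gives
$$Lf_k-L(C^k\xi)\,\omega_k\in K_{k-1}.$$
Since $Lf_k\in K_{k-1}$, it follows that $\omega_k\in K_{k-1}$ whenever $L(C^k\xi)\neq0$.

The functions $C^k\xi$ are linearly independent over $\mathbb C$, because $C$ is not constant. So $L$ annihilates only finitely many of them, and $K_k=K_{k-1}$ for all large $k$. Composition with the nonconstant function $\xi$ then embeds $F_\infty$ in a field of finite transcendence degree. This contradicts Proposition 3. ∎

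## 6 Discussion and concluding remarks

The passage in [1] from exact formulas to perturbation theory, and then to numerics, is forced by the problem. In any dimension $d\ge2$, no finite formula in DA functions gives $V$ on an open set of charges $(Q,n)$, even for one specially chosen core radius. For the sphere, this remains true on every interval of $Q$ when the mobile anions are removed. It also holds for $J(Q,0)$, which is proportional to the osmotic pressure of the salt-free cell model. In this sense the cylindrical solution of [2] has no spherical counterpart.

The two obstructions are different. For the cylinder, each order of perturbation is elementary, but new resonances appear without end. For the sphere, the expansion requires infinitely many algebraically independent integrals.

The theorem places no limit on approximations. It does not exclude infinite series, or formulas using functions that are not DA, such as the Gamma function. We have not decided whether $\mathcal N$ contains any positive number when $d\ge2$. We expect that it does not.

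## 7 Appendices

### 7.1 Existence and analytic dependence

On $\{u\in H^1(a,1):u(1)=0\}$, consider the functional
$$\frac12\int_a^1u'^2r^{d-1}dr+Qu(a)+n\ln\int_a^1e^ur^{d-1}dr+(Q+n)\ln\int_a^1e^{-u}r^{d-1}dr.$$
Its critical points are the solutions of the differential equation in (1) with (2) and $a^{d-1}u'(a)=Q$. By integration, the last condition is equivalent to $u'(1)=0$.

For $Q,n\ge0$ the logarithmic terms are convex. So the functional is coercive, has a coercive Hessian, and has exactly one critical point. The analytic implicit function theorem gives analytic dependence on $(Q,n)$. The resulting map $(Q,n)\mapsto(I,J)$ is a local right inverse of $(I,J)\mapsto(Q,n)$, so both Jacobians are invertible.

### 7.2 Proofs of Lemmas 1 and 2

*Lemma 1.* Let $n\in\mathcal N$. Then $f=e^{V(\cdot,n)}$ satisfies an equation whose coefficients lie in a finitely generated extension of $\mathbb Q$. Hence $\mathbb Q(f,f',\dots)$ has finite transcendence degree over $\mathbb Q$, and $P[f]=0$ for some nonzero $P$ with rational coefficients.

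There are countably many such $P$, so one of them serves for uncountably many $n$. These values accumulate at a point of $(0,\infty)$. Analyticity in $n$ extends the identity to all $n\ge0$. ∎

*Lemma 2.* Write $f_{<k}=\sum_{i<k}f_i\epsilon^i$ and $\mathcal A_{-1}=\mathbb C$.

(a) The expression $P[f_{<k}+\epsilon^kY]$ is a nonzero differential polynomial in $Y$ over $\mathcal A_{k-1}[\epsilon]$. Divide it by the largest possible power of $\epsilon$ and set $\epsilon=0$. The result is a nonzero differential polynomial over $\mathcal A_{k-1}$ that vanishes at $f_k$. By induction, $\mathcal A_k$ has finite transcendence degree.

(b) Choose $P$ of least total degree, and let $P_j$ be its partial derivative in the variable standing for $f^{(j)}$. By minimality, the series $P_j[f]$ are not all zero. Let $h$ be their least order in $\epsilon$, and let $l_j\in\mathcal A_h$ be the coefficient of $\epsilon^h$ in $P_j[f]$. Put $LY=\sum_jl_jY^{(j)}$. For $k>h$, Taylor's formula gives
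$$P[f_{<k}]=-\sum_jP_j[f]\,(f-f_{<k})^{(j)}+O(\epsilon^{2k})=-\epsilon^{h+k}Lf_k+O(\epsilon^{h+k+1}).$$
The left side has coefficients in $\mathcal A_{k-1}$. ∎

### 7.3 Resonances in dimension 2

**A formal solution.** Treat $p,\zeta,z$ as indeterminates and replace $d/dt$ by $\theta=p\zeta\partial_\zeta-4z\partial_z$. We solve (4) by series $\phi=\sum z^k\phi_k$ and $G=\sum z^kG_k$ with coefficients in $\mathbb C(p)[\zeta^{\pm1}]$, starting from $\phi_0=(\zeta-\zeta^{-1})/(2p)$ and $G_0=p^2$.

For $k\ge1$, the operators $\theta$ and $\theta^2-p^2$ multiply $z^k\zeta^l$ by the nonzero polynomials $lp-4k$ and $(lp-4k)^2-p^2$. So the solution exists and is unique, and all its poles in $p$ are rational numbers. By induction, $\phi_k$ has only odd exponents, with $|l|\le2k+1$, and $G_k$ has only even exponents, with $|l|\le2k$.

By (4), $\theta$ annihilates $\phi\theta^2\phi-(\theta\phi)^2-z\phi^4$. This series therefore equals its $z^0$ term, which is $-1$. Thus (3) holds.

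**Every positive even integer is a pole.** Put $X=z\zeta^2/(4p^2)$, $Y=4p^2\zeta^{-2}$ and $\psi=2p\phi/\zeta$. We have $z^k\zeta^{2j}=(4p^2)^jX^kY^{k-j}$, and only $j\le k$ occurs in $\psi$. So $\psi$ is a power series in $X,Y$ over $\mathbb C(p)$ with constant term 1. Let $\mathcal P$ be the set of poles of its coefficients. Away from 0, these are exactly the poles of the $\phi_k$. The coefficient of $Y$ is $-1/(4p^2)$, so $0\in\mathcal P$.

By uniqueness, $\phi$ is invariant under $(p,\zeta)\mapsto(-p,\zeta^{-1})$. Hence $\mathcal P=-\mathcal P$.

A second symmetry exchanges anions and cations. Equation (3) reads
$$\theta^2\ln\psi=X\psi^2-Y\psi^{-2},\qquad\theta=(2p-4)X\partial_X-2pY\partial_Y.$$
It has a unique solution with constant term 1, since $\theta$ multiplies each nonconstant monomial by a nonzero polynomial. It is invariant under $(p,X,Y,\psi)\mapsto(2-p,Y,X,1/\psi)$. The series $\psi$ and $1/\psi$ have the same set of poles, so $\mathcal P=2-\mathcal P$.

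The two reflections give $2\mathbb Z\subset\mathcal P$. This periodicity is familiar from the expansions of Painlevé III tau functions [14].

**The first polar part.** Fix a positive even integer $p_0$. Let $k\ge1$ be the least index for which $\phi_k$ has a pole at $p_0$. Let $m$ be the order of that pole, and put $\chi(\zeta)=\lim_{p\to p_0}(p-p_0)^m\phi_k\ne0$.

Multiply the $z^k$ term of (3) by $(p-p_0)^m$ and let $p\to p_0$. We find that $\delta(t)=e^{-4kt}\chi(e^{p_0t})$ solves
$$\sinh(p_0t)\,(\ddot\delta+p_0^2\delta)-2p_0\cosh(p_0t)\,\dot\delta=0.$$
A basis of solutions is $\cosh p_0t$ and $p_0t\cosh p_0t-\sinh p_0t$. Since $\delta$ is a finite sum of exponentials, it is a multiple of $\cosh p_0t$. As $\chi$ is an odd Laurent polynomial, $j=2k/p_0$ is a positive integer and $\chi$ is a multiple of $\zeta^{2j}(\zeta+\zeta^{-1})$.

Put $\eta=\zeta^2$, and write $\equiv$ for equality modulo terms that are regular at $p_0$ or have a pole of order less than $m$ there. We have shown that
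$$\phi_k\equiv\gamma\,\eta^{j+1}\partial_\eta\phi_0,\qquad\gamma=\gamma_0(p-p_0)^{-m},\quad\gamma_0\in\mathbb C\setminus\{0\}.\tag{17}$$
The equation $G\phi=\theta^2\phi$ shows that $G_i$ is regular at $p_0$ for $i<k$. Together with $\ddot\delta=p_0^2\delta$, it also gives $G_k\equiv0$.

### 7.4 Boundary conditions in dimension 2: proof of Proposition 1

Form $A,B,H$ from the series of Appendix 7.3. They are power series in $z$ with coefficients in $\mathbb C(p)[\eta^{\pm1},(\eta-1)^{-1}]$. Their constant terms are
$$A_0=p\,\frac{\eta+1}{\eta-1},\qquad B_0=\frac{(\eta-1)^2}{4p^2\eta},\qquad H_0=\frac{p^2}2.$$
A star denotes the substitution $(\eta,z)\mapsto(\eta T,a^4z)$, which carries $t=0$ to $t=\ell$. With $T=a^{-2p}$, regard
$$\mathbf F=(A,\;2-2A^*,\;H^*-H),\qquad U=\frac{B}{a^2B^*}$$
as functions of $(p,\eta,z)$. Write $\mathbf F_i$ and $U_i$ for their coefficients of $z^i$. Following (5), we solve
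$$\mathbf F(\mathbf v_0+n\mathbf v_1+n^2\mathbf v_2+\cdots)=(1,Q_0(p),n),\qquad\mathbf v_0=(p,\eta_0,0).\tag{18}$$

**The coefficients lie in $M$.** The Jacobian matrix $\mathbf D$ of $\mathbf F$ at $\mathbf v_0$ has entries in $M$. Its last row is $(0,0,n_1)$, where $n_1=2\int_0^\ell e^{-4t}\phi_0^2\,dt>0$ with $\phi_0$ as in (6). Its determinant is $-n_1Q_0'\,\partial_\eta A_0\ne0$. So (18) determines the $\mathbf v_i\in M^3$ recursively.

For irrational $p\in(0,1)$ no denominator vanishes. Substituting $\mathbf v(n)=\sum n^i\mathbf v_i$ gives a solution of (1)–(2) as a formal series in $n$, with $J=2/B$ and $I=4z/J$ evaluated at $\mathbf v(n)$. Such a formal solution is unique, by uniqueness for the initial value problem and invertibility of the Jacobian of $(I,J)\mapsto(Q,n)$. Hence $U(\mathbf v(n))$ is the Taylor series (8). By continuity in $p$, each $R_i$ belongs to $M$.

**The poles do not cancel.** Take $p_0,k,m,j$ as in (17). After discarding finitely many $p_0$, we may assume that $k\ge2$, that $\mathbf D$ has entries in $\mathcal O_{p_0}$, and that $n_1$, $Q_0'$ and $\partial_\eta A_0(\mathbf v_0)$ are units of this ring. The elements $\eta_0$, $\eta_0-1$ and $\eta_0T-1$ are units too.

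Since $\theta(z^k\eta^j)=2j(p-p_0)z^k\eta^j$, formula (17) gives
$$A_k\equiv\gamma\eta^{j+1}\partial_\eta A_0,\qquad B_k\equiv\gamma\eta^{j+1}\partial_\eta B_0,\qquad H_k\equiv0.$$
On starred quantities $\eta\partial_\eta=T\partial_T$, while $\partial_T$ annihilates unstarred ones. Therefore
$$(\mathbf F_k,U_k)\equiv\gamma\eta^j\big[\eta\partial_\eta+(a^{4k}T^j-1)T\partial_T\big](\mathbf F_0,U_0).\tag{19}$$

All coefficients of index less than $k$ are regular at $p_0$, so $\mathbf v_i\in\mathcal O_{p_0}^3$ for $i<k$. The last entry of $\mathbf v_1$ is $1/n_1$. At order $n^k$ we thus obtain
$$\mathbf D\mathbf v_k+n_1^{-k}\mathbf F_k\equiv0,\qquad R_k\equiv\nabla U\cdot\mathbf v_k+n_1^{-k}U_k,$$
with everything evaluated at $\mathbf v_0$. Put
$$\sigma=\gamma\eta_0^jn_1^{-k},\qquad \tau=\sigma(a^{4k}T^j-1),\qquad \mathbf w=\mathbf v_k+(0,\sigma\eta_0,0).$$
By (19),
$$\mathbf D\mathbf w+\tau T\partial_T\mathbf F_0\equiv0,\qquad R_k\equiv\nabla U\cdot\mathbf w+\tau T\partial_TU_0.$$
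The third and first rows of the system give $\mathbf w\equiv w_1(1,\eta_0',0)$. The second gives $w_1\equiv-\tau T\,\partial_TQ_0/Q_0'$. Hence
$$R_k\equiv\frac{\tau T}{Q_0'}\,\Xi,\qquad\Xi=\partial_pQ_0\,\partial_TR_0-\partial_TQ_0\,\partial_pR_0.\tag{20}$$

It remains to check that $\Xi\neq0$. The identity $A_0^2=p^2+1/B_0$, used at both ends, gives
$$(1-Q_0/2)^2=p^2+(1-p^2)a^2R_0.$$
Since $a^2R_0\ne1$ in $M$, the element $p$ is algebraic over $\mathbb C(Q_0,R_0)$. By (7), so is $T$. Thus $Q_0$ and $R_0$ are algebraically independent, and their Jacobian $\Xi$ is nonzero.

So $\Xi$ is a unit of $\mathcal O_{p_0}$ for all but finitely many $p_0$. The nonzero polynomial $a^{4k}T^j-1$ is always a unit. By (20), $R_k$ then has a pole of order $m$ at $p_0$. ∎

### 7.5 The expansion at large $\mu$: proof of Proposition 2

**Construction of $W$.** The domain $D=\{t:|\arg(t-2)|<3\pi/4\}$ is invariant under positive translations, and $|t|>1$ on it. Consider the equation
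$$w(t,\varepsilon)=\varepsilon\int_0^\infty\sigma e^{-\sigma}(t+\sigma)^{-2-\beta}\exp\big(-w(t+\sigma,\varepsilon e^{-\sigma})\big)\,d\sigma$$
on the closed unit ball of bounded holomorphic functions on $D\times\{|\varepsilon|<1/3\}$. The right side has norm and Lipschitz constant at most $e/3<1$. So there is a unique fixed point $w$. The function $W(t,C)=w(t,Ce^{-t})$ has the properties stated at (13). For real $t$ it satisfies
$$W(t)=C\int_t^\infty(\sigma-t)g(\sigma)e^{-W(\sigma)}d\sigma.\tag{21}$$

**The layer at the membrane.** The function $v(\tau)=u(1+\tau/\Lambda)$ solves
$$v''=\tfrac12(1+\tau/\Lambda)^{-2-\beta}e^{-v},\qquad v(0)=v'(0)=0.$$
We consider this equation for $\tau\ge0$ and complex $\Lambda$ with $|\arg\Lambda|<3\pi/4$. The coefficient of $e^{-v}$ is bounded by $2^{\beta/2}$. It tends to $1/2$, locally uniformly in $\tau$, as $|\Lambda|\to\infty$. The limiting solution is $2\ln\cosh(\tau/2)$.

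By continuous dependence, there is a fixed $\tau_0$ such that, for all large $|\Lambda|$,
$$\operatorname{Re}v'(\tau_0)>\tfrac34,\qquad2^{\beta/2}e^{-\operatorname{Re}v(\tau_0)}<\tfrac18.$$
Beyond $\tau_0$, as long as $\operatorname{Re}v'\ge1/2$, we have $|v''|\le\frac18e^{-(\tau-\tau_0)/2}$. This bound has integral $1/4$, so both inequalities persist for all $\tau\ge\tau_0$. Consequently
$$q=\Lambda\int_0^\infty v''d\tau,\qquad c=\int_0^\infty\tau v''d\tau$$
are holomorphic in $\Lambda$. Dominated convergence gives $q/\Lambda\to1$ and $c\to\ln4$. Define
$$\xi=bq,\qquad C=\mu q^\beta e^{q+c},\qquad E=Ce^{-\xi}.$$
Since $b>1$, $E$ is exponentially small as $\Lambda\to+\infty$.

For large real $\Lambda$, regard $u-q(s-1)+c$ as a function of $t=qs$. It solves (21). It is therefore nonnegative, and at most $Ce^{-t}\le E<1/3$ for $t\ge\xi$. By the same contraction estimate, it equals $W(t,C)$ for $t\geq\xi$. Hence $x_b=\xi(1+W_t(\xi,C))$, which is the first assertion. Equivalently,
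$$x_b=\mathcal H(\Lambda,E(\Lambda)),\qquad\mathcal H(\Lambda,\varepsilon)=\xi\,(1+w_t-\varepsilon w_\varepsilon)(\xi,\varepsilon).$$

**Separation of the exponential orders.** Let $\mathcal B$ be the ring of functions that are holomorphic, and bounded by a power of $|\Lambda|$, on some set
$$\{|\Lambda|>\Lambda_0,\ |\arg\Lambda|<\vartheta\}\times\{|\varepsilon|<\varepsilon_0\}\qquad\text{with }\vartheta>\pi/2.$$
Cauchy's estimates on slightly smaller sets show that $\mathcal H$ and $E'/E$ lie in $\mathcal B$. They also show that $\mathcal B$ is stable under $\mathcal D=\partial_\Lambda+(E'/E)\,\varepsilon\partial_\varepsilon$. Put $\mathcal G=P(\mathcal H,\mathcal D\mathcal H,\dots)\in\mathcal B$. Then
$$P[f]=\mathcal G(\Lambda,\epsilon E),\qquad P[x_b]=\mathcal G(\Lambda,E).$$

Suppose that $P[x_b]=0$ but $\mathcal G\ne0$. Let $\mathcal G_k(\Lambda)$ be the first nonzero Taylor coefficient of $\mathcal G$ in $\varepsilon$. For some $N$ we have $\mathcal G_k=O(|\Lambda|^N)$ in the sector. The identity $\mathcal G(\Lambda,E)=0$ gives $\mathcal G_k=O(\Lambda^NE)$ on the positive axis.

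Choose $1<\kappa<2\vartheta/\pi$ and a large $\Lambda_1$. Let $F(\omega)$ be the value of $\Lambda^{-N}\mathcal G_k$ at $\Lambda=\Lambda_1+\omega^\kappa$. Then $F$ is holomorphic for $\operatorname{Re}\omega>0$, and it is bounded and continuous up to the imaginary axis. On the positive axis it decays faster than every exponential.

For each $\nu>0$, the Phragmén–Lindelöf principle shows that $e^{\nu\omega}F$ is bounded in each of the two quadrants. Applied again in the half-plane, it gives $|e^{\nu\omega}F|\le\sup|F|$. Letting $\nu\to\infty$ gives $F=0$, a contradiction. Thus $\mathcal G=0$ and $P[f]=0$. ∎

### 7.6 Independence of the integrals: proof of Proposition 3

We compute the Galois group of the higher variational equations of (10) along $y=0$, in the spirit of [7, 8]. We use three standard facts.

- The Galois group of a Picard–Vessiot extension is a linear algebraic group whose dimension is the transcendence degree of the extension [15, Chapter 1].
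- Restriction to a Picard–Vessiot subextension is surjective on Galois groups [15, Chapter 1].
- Let $S_1,S_2$ lie in a differential extension of a field $K$ with the same constants $\mathbb C$, and let $S_1',S_2'\in K$. If $S_1,S_2$ are algebraically dependent over $K$, then some nontrivial $\mathbb C$-linear combination of them lies in $K$ (the Kolchin–Ostrowski theorem [16]).

**A formal first integral.** The series (15) satisfy $x=t+O(C)$ and $y=Ct^2g+O(C^2)$. Hence the identity
$$\sum_{k\ge1}\alpha_k(x)y^k=C,$$
with each $\alpha_k$ Taylor expanded at $t$, determines functions $\alpha_k\in F_\infty$ recursively. The first is $\alpha_1=t^\beta e^t$. Apply $t\partial_t$ to the identity and use (10). By the same triangular structure, the coefficient of each power of $y$ vanishes:
$$t\alpha_k'-k(t+\beta)\alpha_k+\alpha_{k-1}'=0,\qquad\alpha_0=0.\tag{22}$$
We show that the $\alpha_k$ are algebraically independent over $\mathbb C(t)$.

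**The first three coefficients.** The function $\alpha_1$ is transcendental over $\mathbb C(t)$. Put
$$S_1=-\frac{\alpha_2}{\alpha_1^2}+\frac1{t\alpha_1},\qquad S_2=\frac{\alpha_3}{\alpha_1^3}-\frac{\alpha_2^2}{\alpha_1^4}+\frac1{2t^2\alpha_1^2}.$$
Equation (22) gives $(\alpha_k/\alpha_1^k)'=-\alpha_{k-1}'/(t\alpha_1^k)$. It follows that
$$S_j'=-t^{-j-1}\alpha_1^{-j},\qquad j=1,2.$$

Suppose that $S_1,S_2$ are algebraically dependent over $\mathbb C(t,\alpha_1)$. Then $c_1S_1+c_2S_2\in\mathbb C(t,\alpha_1)$ for constants with some $c_j\ne0$. Expand this element as a Laurent series in $\alpha_1$ over $\mathbb C(t)$, differentiate, and compare the coefficients of $\alpha_1^{-j}$. We obtain a rational solution $\rho$ of
$$\rho'-j(1+\beta/t)\rho=t^{-j-1}.$$
Such a solution has no pole in $\mathbb C\setminus\{0\}$, so it is a Laurent polynomial. Its highest exponent must be $-j-1$. Its lowest term $\rho_it^i$ thus has $i\le-j-1$, and contributes $(i-j\beta)\rho_it^{i-1}$ to the left side. This term is nonzero because $\beta>0$, and nothing can cancel or match it. The contradiction shows that $\alpha_1,\alpha_2,\alpha_3$ are algebraically independent over $\mathbb C(t)$.

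**All coefficients.** For $k\le N$, the equations (22) form a linear system of rank $N$ over $\mathbb C(t)$. Let $\Phi=\sum\alpha_k(t)y^k$, with $y$ now an indeterminate. The system says that the derivation $(t+y)\partial_t-(t+\beta)y\partial_y$ annihilates $\Phi$ modulo $y^{N+1}$. So the coefficient vectors of $\Phi,\Phi^2,\dots,\Phi^N$ form a basis of solutions. Therefore $\mathbb C(t,\alpha_1,\dots,\alpha_N)$ is a Picard–Vessiot extension of $\mathbb C(t)$.

Each element of its Galois group $\mathrm{Gal}_N$ sends $\Phi$ to $c_1\Phi+\dots+c_N\Phi^N$ modulo $y^{N+1}$, with constants $c_i$ and $c_1\neq0$. Thus $\mathrm{Gal}_N$ is an algebraic subgroup of $\operatorname{Aut}(\mathbb C[Y]/(Y^{N+1}))$. The Lie algebra of the latter group has the basis
$$e_i=Y^{i+1}\partial_Y\quad(0\le i<N),\qquad[e_i,e_j]=(j-i)e_{i+j},$$
where $e_i=0$ for $i\ge N$.

We have shown that $\dim\mathrm{Gal}_3=3$. For $N\geq3$ the truncation $\mathrm{Gal}_N\to\mathrm{Gal}_3$ is surjective. So the Lie algebra of $\mathrm{Gal}_N$ contains elements whose lowest terms are $e_0$, $e_1$ and $e_2$. Bracketing the third repeatedly with the second gives, up to nonzero factors, elements with lowest terms $e_3,\dots,e_{N-1}$. Hence $\dim\mathrm{Gal}_N=N$, and $\alpha_1,\dots,\alpha_N$ are algebraically independent for every $N$. ∎
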